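# The freezing transition in the coloring of random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The freezing transition of a random constraint satisfaction problem is the density beyond which every solution, and not only a typical one, has frozen variables. We locate it for the $q$-coloring of Erdős–Rényi graphs in the limit of many colors. It occurs at average connectivity
$$2q\log q-\tfrac{11}{4}\log q+o(\log q),$$
strictly between the colorability thresholds for $q-1$ and $q$ colors. Below this value, with high probability, some coloring has an empty whitening core, and each of its vertices can be recolored by changing at most two vertices at a time. Above it, with high probability, every coloring has a whitening core containing a fraction $1-o_q(1)$ of the vertices, and as many vertices resist all moves of a small linear size. If only one vertex may change at a time, the constant $11/4$ becomes $3$.

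**Keywords:** Random graph coloring, frozen variables, whitening, Kempe chains, clusters of solutions, first and second moment methods.

## 1 Freezing in the coloring problem

*In this section we define frozen vertices and whitening cores, recall what is known about them, and state the results.*

### 1.1 Setting

Let $G$ be the random graph on $N$ vertices in which each edge is present independently with probability $c/N$. A *coloring* is a proper coloring with colors $1,\dots,q$, not all of which need be used. The limit $N\to\infty$ is taken first, at fixed $q$ and $c$. The terms "with high probability" (w.h.p.), $o(1)$ and $o(N)$ refer to this limit, while $o_q(\cdot)$ refers to $q\to\infty$. We write
$$c_\kappa=2q\log q-\kappa\log q .$$

**Clusters and frozen vertices —** Join two colorings if they differ on at most $\ell$ vertices. The connected components are the *$\ell$-clusters*. A vertex is *frozen* in a cluster if it has the same color throughout it.

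We also use a stronger notion, taken from [CO13]. A set $F$ is *$\ell$-solid* for $\sigma$ if every coloring either agrees with $\sigma$ on $F$ or differs from it on more than $\ell$ vertices of $F$. All vertices of such a set are frozen in the $\ell$-cluster of $\sigma$.

**Whitening —** A *Kempe component* is a connected component, possibly a single vertex, of the subgraph induced by two color classes. Exchanging the two colors on it gives another coloring. *Whitening* repeatedly deletes a Kempe component of the remaining graph that is a tree. What is left is the *whitening core*. It is the largest set $C$ such that every Kempe component of $G[C]$ contains a cycle, so it does not depend on the order of deletions.

This is the set of vertices that stay frozen under warning propagation started from $\sigma$, which is the definition in [Zde08]. Indeed, tracing surviving warnings backwards within two colors gives an infinite non-backtracking walk, hence a cycle. Conversely, in a component with a cycle every vertex can point to a neighbour so that no two point at each other, and the warnings sent against these pointers survive. The use of Kempe components to study freezing is due to Molloy [Mol12].

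### 1.2 Rigidity and freezing

The colorability threshold is $c_1+O(1)$ [COV13, CO13]. More precisely, by [COV13, Theorem 1.2], for large $q$ the chromatic number of $G$ is w.h.p. equal to $q$ when
$$(2q-3)\log(q-1)-0.99<c<(2q-1)\log q-1.38 .\tag{1}$$
This window runs from $c_3+O(1)$ to $c_1+O(1)$, and the union of the windows has density one.

Zdeborová [Zde08] separates two transitions. At the *rigidity* transition a typical coloring becomes frozen. It was computed in [ZK07, Sem08], established in [ACO08, Mol12], and lies at $(1+o_q(1))\,q\log q$. (It is called the freezing threshold in [Mol12].) At the *freezing* transition the last unfrozen coloring disappears. This second transition is the one that [Zde08] proposes as a barrier for algorithms, since an algorithm may find atypical solutions.

In random $K$-SAT with $K$ large, Achlioptas and Ricci-Tersenghi [ART06] proved that all solutions are frozen beyond about $4/5$ of the satisfiability threshold. A cavity computation of Braunstein, Dall'Asta, Semerjian and Zdeborová [BDSZ16] places the freezing transition of hypergraph bicoloring asymptotically at one half of the threshold.

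For graph coloring, Coja-Oghlan [CO13, Corollary 1.2] proved that all colorings are frozen when $c\ge c_1-4+o_q(1)$. In the other direction, a coloring that leaves one color unused is not frozen, and such colorings exist up to $c_3+O(1)$.

### 1.3 Loose ends

**(A) Where is the transition? —** Its large $q$ behaviour is left open in [Zde08, Chapter 5], and its precise location is asked for in [CO13]. The two bounds above leave essentially the whole window (1) undecided. Thus for most connectivities they do not tell whether all optimal colorings of $G$ are frozen.

**(B) Does the definition of a cluster matter? —** Both $\ell=1$ and $\ell=o(N)$ are in use, next to the whitening core. It is not clear whether they lead to the same transition.

### 1.4 Summary of the results

**Theorem 1.** *For every $\gamma>0$ there are $\delta>0$ and $q_0$ such that, for fixed $q\ge q_0$ and fixed $c$, the following holds w.h.p.*

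*(a) If $c\le c_{11/4+\gamma}$, some coloring of $G$ has an empty whitening core and no frozen vertex in its $2$-cluster.*

*(b) If $c\ge c_{11/4-\gamma}$, every coloring of $G$ has a whitening core of at least $(1-q^{-\delta})N$ vertices. It also has a $(\delta^2N/q)$-solid set of at least this size.*

So the whitening core and all step sizes from $2$ to $\delta^2N/q$ give the same transition, up to $o_q(\log q)$. Step size $1$ does not.

**Theorem 2.** *With the same quantifiers, the following holds w.h.p.*

*(a) If $c\le c_{3+\gamma}$, some coloring has no frozen vertex in its $1$-cluster.*

*(b) If $c\ge c_{3-\gamma}$, every coloring has a $1$-solid set of at least $(1-q^{-\delta})N$ vertices.*

Part (a) is the remark about an unused color, combined with (1). We can also describe the last unfrozen clusters. They break the symmetry between the colors.

**Theorem 3.** *Let $0<\gamma<1/12$, let $q$ be large enough, and let $c=c_{11/4+\gamma}$. Then w.h.p. every coloring with an empty whitening core has in its $1$-cluster a coloring whose class sizes $x_aN/q$ satisfy, after renaming the colors,*
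$$2\big(x_1-\tfrac14\big)^2+\sum_{a\ge2}(x_a-1)^2\le\gamma .$$

Comparing Theorem 1 with (1) gives the following.

**Corollary 4.** *The connectivities $c$ at which w.h.p. every optimal coloring of $G$ has a nonempty whitening core form a set of asymptotic density $7/8$. Those at which w.h.p. some optimal coloring has an empty core form a set of asymptotic density $1/8$.*

**Where does $11/4$ come from? —** This paragraph is only a guide to the proofs. Measure entropy in units of $N\log q/q$. At connectivity $c_\kappa$ the colorings with $q-1$ colors have annealed entropy $(\kappa-3)/2$. Allowing $\varepsilon N/q$ monochromatic edges adds $\varepsilon$.

Give the last color to one end of each such edge. These ends must be independent, which costs $\varepsilon^2$. We also want to whiten the edges one after another, which costs a further $\varepsilon^2$. The gain $\varepsilon-2\varepsilon^2$ has its maximum $1/8$ at $\varepsilon=1/4$, and $(\kappa-3)/2+1/8$ vanishes at $\kappa=11/4$.

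Section 2 shows that no other mechanism does better. Sections 3 and 4 show that this one is realized.

## 2 Above the transition: all colorings are frozen

*We prove Theorems 1(b), 2(b) and 3. As in [ART06], we bound the probability of an atypical whitening trajectory. To make the bound tight we count only extremal colorings of a cluster, and record only the vertices needed to explain how a color class gets depleted.*

### 2.1 Thawing sequences

In this section $L=\log q$, and the *mass* of a vertex set $X$ is $q|X|/N$. The color classes of $\sigma$ are $V_a$, with masses $x_a$.

A coloring is *saturated* if no single vertex can be moved to a larger class. (Compare the extremal colorings counted in [AM99].) Every $1$-cluster contains a saturated coloring, namely one maximizing $\sum_a|V_a|^2$.

A *thawing sequence of width $\ell$* for $\sigma$ consists of disjoint sets $X_0,X_1,\dots$ with $|X_0|\le\sqrt N$ and $|X_t|\le\ell$ for $t\geq 1$. Each $v\in X_t$ with $t\ge1$ has a *spare color* $\tau(v)\ne\sigma(v)$, and all neighbours of $v$ of color $\tau(v)$ must lie in $W_t=X_0\cup\dots\cup X_t$. The sequence is *simple* if $\ell=1$ and $X_0=\emptyset$. It is *long* if it covers at least $q^{-\delta}N$ vertices. Put
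$$s_\kappa=\frac{\kappa-1}{2},\qquad D(\sigma)=\min_a\Big[2\big(x_a-\tfrac14\big)^2+\sum_{b\ne a}(x_b-1)^2\Big].$$

**Proposition 5.** *There is an absolute constant $C$ with the following property. Fix $1<\kappa<3$, then a small enough $\delta>0$, then a large enough $q$, and let $c=c_\kappa$. W.h.p. every saturated coloring $\sigma$ satisfies:*

*(a) it has no long simple thawing sequence;*

*(b) if it has a long thawing sequence of width $\delta^2N/q$, then*
$$\min\{11/12,\ 7/8+D(\sigma)\}\le s_\kappa+C\delta .$$

**Proof of Theorems 1(b), 2(b) and 3.** Adding edges preserves solid sets and can only enlarge cores. We may therefore take $\gamma$ small and $c$ at the end of its range. Cores and solid sets do not change within a $1$-cluster, so we may take $\sigma$ saturated.

Take a maximal thawing sequence of width $\ell$ with $X_0=\emptyset$, and let $F$ be the set of vertices it does not cover. If another coloring differed from $\sigma$ on between $1$ and $\ell$ vertices of $F$, these vertices could be appended, with their new colors as spare colors. Hence $F$ is $\ell$-solid.

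The components deleted by whitening are disjoint trees. Removing a set $X_0$ of at most $N/\ell$ vertices cuts them into pieces of size at most $\ell$. For $\ell=\delta^2N/q$ the pieces, in order of deletion, form a thawing sequence covering the complement of the core.

Now apply Proposition 5, using $s_{11/4\pm\gamma}=7/8\pm\gamma/2$ and taking $\delta$ small. ∎

### 2.2 The first moment

Put $\vartheta=q/(q-1)$ and $\hat p=\vartheta c/N$. The event $\mathcal E$ that $G$ has at least $cN/2-N^{2/3}$ edges holds w.h.p.

Fix a map $\sigma$ from the vertices to the colors. A *pattern* prescribes $n_0$ bichromatic pairs to be non-edges and $n_1$ other bichromatic pairs to be edges. Bound the indicator of $\mathcal E$ by $\vartheta^{\,e(G)-cN/2+N^{2/3}}$ and take the expectation pair by pair. There are $\frac{N^2}{2q^2}\big(q+\sum_a(x_a-1)^2\big)-\frac N2$ monochromatic pairs, and $\vartheta/q=\vartheta-1$. We obtain
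$$\Pr(\mathcal E,\ \sigma\text{ proper, pattern})\le e^{o(N)}\Big(1-\frac1q\Big)^{cN/2}\cdot e^{-\frac{\hat pN^2}{2q^2}\sum_a(x_a-1)^2}\,e^{-\hat pn_0}\,\hat p^{\,n_1}.\tag{2}$$

Call the product of the last three factors the *weight* of the pattern. A family of patterns for $\sigma$ has *cost* at least $s$ if its total weight is at most $q^{-sN/q}$. We have
$$q^N(1-1/q)^{cN/2}=q^{(s_\kappa+o_q(1))N/q}.$$
So if for each $\sigma$ we specify a family of cost at least $s_\kappa+\delta$, then w.h.p. no coloring displays a pattern from its family.

Since $\hat pN/q=2L+O(L/q)$, the class sizes contribute $(1+o_q(1))\sum_a(x_a-1)^2$ to the cost. Forbidding the edges from one vertex to a set of mass $y\le2$ gives a factor at most $2q^{-2y}$.

The empty pattern shows that w.h.p. every coloring has $\sum_a(x_a-1)^2<(1-3\delta)^2$. We assume this from now on. Then $3\delta<x_a<2$, and fewer than $4/\delta^2$ colors have $x_a<1-\delta/2$.

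**Stopping the sequence —** Consider a long thawing sequence of width at most $\delta^2N/q$. Let $y_a(t)$ be the mass of $V_a\setminus W_t$. Call $a$ *depleted* if $y_a(t)<1-\delta$, and put $M=\lceil8/\delta^2\rceil$. Let $T$ be the first time at which one of the following happens:

1. some $y_a(t)\le2\delta$;
2. at least $M$ colors are depleted;
3. $|W_t|\ge q^{-\delta}N$.

Then $T\ge1$. Let $H$ be the set of colors depleted at time $T$. If there are more than $M$, keep only the $M$ with the smallest $y_a(T)$. One step removes mass at most $\delta^2$, so
$$y_a(T)\ge\delta\ \text{ for all }a,\qquad y_b(T)\ge1-2\delta\ \text{ for }b\notin H .$$
Each vertex of $W_T\setminus X_0$ has no neighbour of its spare color outside $W_T$. Summed over its spare color, this condition has weight at most
$$2Mq^{-2\delta}+2q^{-1+4\delta}\le q^{-3\delta/2}.\tag{3}$$

In case 3, a set $W_T$ of size $w\ge q^{-\delta}N$ can be chosen in at most $(eq^\delta)^w$ ways. The total weight is at most $e^{o(N)}\sum_w(eq^{-\delta/2})^w$. The cost is at least $\delta q^{1-\delta}/3$, so this case is excluded.

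**The pattern in cases 1 and 2 —** The *roots* are the vertices of $W_T\setminus X_0$ with color in $H$. Their mass is at most $2M$. Group consecutive sets among $X_1,\dots,X_T$ into at most $J=\lceil2M/\delta^2\rceil+1$ *levels*, each containing roots of mass at most $2\delta^2$. For $a\in H$, let $y_a^j$ be the value of $\min(1,y_a)$ at the end of level $j$.

There are at most $e^{o(N)}(J+1)^{2MN/q}$ choices for $H$, $X_0$, the roots and their levels. This changes the cost by $o_q(1)$, so we fix these data.

Define *helpers* recursively. If $v$ is a root or a helper with $\tau(v)\notin H$, then its neighbours of color $\tau(v)$ outside $X_0$ are helpers. They lie in $W_T$, at levels no later than that of $v$.

For a root or helper $v$ of level $j$, forbid the edges from $v$ to $V_{\tau(v)}$, except those going to $X_0$ or to roots and helpers of level at most $j$. No pair is forbidden twice. The forbidden set has mass at least $y^j_{\tau(v)}$ if $\tau(v)\in H$, and at least $1-2\delta$ otherwise.

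Call a color $a$ *small* if $x_a<1-2\delta$. Call a root $v$ *anchored* if its color is small and $\tau(v)\notin H$. By saturation, an anchored root has a neighbour $u(v)$ of color $\tau(v)$. For each helper of the form $u(v)$, select one such $v$ as its *parent*. The remaining anchored roots are called *sharing*.

Give all other helpers parents by following the recursive definition. This produces a forest rooted at the roots. The required edges are those of the forest, together with the edges $vu(v)$ of the sharing roots. They are all distinct.

**Summing over the patterns —** We get an upper bound by dropping the requirement that different trees be disjoint. Let $\Lambda_h$ bound the total weight of trees of depth at most $h$ hanging from a given helper, including the choice of its level and spare color. By (3),
$$\Lambda_0\le Jq^{-3\delta/2},\qquad \Lambda_{h+1}\le Jq^{-3\delta/2}(1+\hat p\Lambda_h)^{2N/q}.$$
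By induction $\Lambda_h\le q^{-\delta}$. Hence an unrestricted choice of the children of a vertex, with their trees, gives a factor at most $2$.

Consider a root $v$ of color $a$ and level $j$. Write $y=y^j$, and let $m_a$ be the minimum of $1$ and the $y_b$ with $b\in H\setminus\{a\}$. Up to factors $q^{o_q(1)}$, the root and its tree have at most the following weight.

| Kind of root | Weight |
|---|---|
| $\tau(v)\in H$ | $q^{-2m_a}$ |
| $\tau(v)\notin H$, color $a$ not small | $q^{-1+4\delta}$ |
| anchored, parent of $u(v)$ | $q^{-1+4\delta}\max\{q^{-1+4\delta},\,q^{-2m_a},\,q^{-2y_a}\}$ |
| anchored, sharing | $q^{-2+4\delta}$ |

In the third line, the choice of $u(v)$ and of the edge to it gives a factor $O(L)$. The maximum accounts for the spare color of $u(v)$, whose level is at most $j$. In a simple sequence $u(v)$ thaws strictly before its neighbour $v$. Its spare color then cannot be $a$, and the term $q^{-2y_a}$ is absent.

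In the fourth line, $u(v)$ lies in $X_0$ or was already chosen by another anchored root. There are at most $2MN/q+\sqrt N$ choices, each with a factor $\hat p$, and the choice determines $\tau(v)$.

Thus each root has weight at most $\min\{q^{-\delta},\,q^{-r_a(y^j)+9\delta}\}$, where
$$r_a(y)=\begin{cases}\min(1,2m_a)& a\text{ not small},\\ \min(2m_a,\,1+2y_a)& a\text{ small},\\ 2m_a& a\text{ small and the sequence simple}.\end{cases}\tag{4}$$

In case 2, each of the $M$ colors of $H$ has either $x_a\le1-\delta/2$ or roots of mass at least $\delta/2-o(1)$. The cost is at least $M\delta^2/4-o_q(1)\ge2-o_q(1)$. This case is excluded as well.

### 2.3 How much does it cost to thaw a color?

Only case 1 remains. Remove the roots one at a time, in order of level, and interpolate linearly. This gives a path $y=(y_a)_{a\in H}$, with coordinates truncated at $1$, along which one coordinate decreases at a time. Let $Y_1\le Y_2$ be the two smallest entries of the list formed by the $y_a$ and two extra $1$'s. At the end $Y_1\le2\delta$.

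During level $j$ the path stays within $2\delta^2$ of $y^j$. The rates (4) are $2$-Lipschitz, and every root has weight at most $1$. Therefore, for any portion $\Gamma$ of the path of total length at most $3$,
$$\text{cost}\ \ge\ \sum_a(x_a-1)^2+\int_\Gamma r_a(y)\,|dy_a|-O(\delta),\tag{5}$$
with an absolute constant in $O(\delta)$. Always $r_a\ge\min(1,2m_a)$. When $Y_1$ decreases we have $m_a=Y_2$, and when $Y_2$ decreases we have $m_a=Y_1$.

**A color that is not small reaches $1/2$ first —** Suppose that such a color has $y_a\le1/2<m_a$ at some moment. Its descent to $1/2$ took place at rate $1$ and contributes $1/2-O(\delta)$.

From that point use the potential $\Phi_0=Y_1\min(1,2Y_2)$. Its partial derivatives are at most $\min(1,2Y_2)$ and $\min(1,2Y_1)$, so they are bounded by the rates. It falls from $1/2$ to $O(\delta)$. The cost is therefore at least $1-O(\delta)$.

**All other paths —** Use the potential
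$$\Phi(Y_1,Y_2)=\int_0^{Y_1}R(y,Y_2)\,dy,$$
where $R=1$ for $y>1/2$. For $y\le1/2$ we put $R=\min(2Y_2,1+2y)$ in general, and $R=2Y_2$ for simple sequences.

When $Y_1$ decreases, $\partial_1\Phi\le r_a$ by (4), because the previous situation is excluded. When $Y_2$ decreases, $\partial_2\Phi\le\min(1,2Y_1)\le r_a$. At the end $\Phi\le4\delta$. So (5) gives
$$\text{cost}\ge\sum_a(x_a-1)^2+\Phi(Y_1,Y_2)-O(\delta),\tag{6}$$
where $Y_1,Y_2$ now denote the initial values. The right side is at least $f-O(\delta)$, with
$$f=(1-Y_1)^2+(1-Y_2)^2+\Phi(Y_1,Y_2).$$
For $Y_1\ge1/2$, the function $f$ increases with $Y_1$.

For a simple sequence and $Y_1\le1/2$ we have $f=1+(1-Y_1-Y_2)^2$. So the cost is always at least $1-O(\delta)>s_\kappa+\delta$. This proves Proposition 5(a).

For a general sequence put $u=Y_2-1/2\le1/2$. There are four cases.

- If $Y_1\le u$, then $\Phi=Y_1+Y_1^2$. Since $(1-Y_1)^2+Y_1+Y_1^2=\frac78+2(Y_1-\frac14)^2$, the bound (6) is at least $7/8+D(\sigma)-O(\delta)$.
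- If $u\le0$, then $f=1+(1-Y_1-Y_2)^2\ge1$.
- If $0<u\le Y_1\le1/2$, then $f=1+(\frac12-Y_1-u)^2-u^2$. For $u\le1/4$ this is at least $15/16$. For $u\ge1/4$ it is at least $1+(2u-\frac12)^2-u^2\ge11/12$.
- If $Y_1>1/2$, then $f$ is at least its value at $Y_1=1/2$, which is $1$.

This proves Proposition 5(b). ∎

## 3 Below the transition: unfrozen colorings from dimers

*We describe a structure that lets every vertex be recolored within a bounded distance. We then show that it is enough to find it after deleting a very small set of vertices.*

### 3.1 Scaffolds

Put $k=q-1$. A *$K$-scaffold* on a graph is a map $\phi$ from its vertices to $\{1,\dots,k\}$ whose monochromatic edges, called *dimers*, form a matching. Each dimer has a *head*, a *tail* and a *level* in $\{1,\dots,K\}$, subject to one rule:

> A head is adjacent to no other head, and to no tail of the same or a lower level except its own.

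Having a $K$-scaffold is preserved when vertices or edges are deleted. Giving color $q$ to the heads and keeping $\phi$ elsewhere yields a coloring $\sigma_0$. A *move* exchanges the two colors on a Kempe component with one or two vertices.

**Lemma 6.** *Suppose that the ball of radius $2K$ around $y$ induces a tree. Then a sequence of moves inside this ball, starting from $\sigma_0$, changes the color of $y$. Each vertex $x$ takes only the colors $\phi(x)$ and $q$ along the way.*

*Proof.* To *turn* a dimer with tail $u$ and head $v$, first turn every other dimer whose head is adjacent to $u$. Then exchange the colors of $u$ and $v$. Levels strictly decrease in this recursion.

If $y$ lies in a dimer, turn that dimer. Otherwise turn all dimers whose heads are adjacent to $y$, and then give $y$ the color $q$.

All vertices involved lie in the ball. Since the ball is a tree, no dimer is met twice, and no tail that receives color $q$ is adjacent to another such tail, or to $y$ when $y$ is not in a dimer. So when $u$ and $v$ are exchanged, $v$ is the only neighbour of $u$ of color $q$, and $u$ is the only neighbour of $v$ of color $\phi(v)$. Each exchange is thus a move, and so is the final recoloring of $y$. ∎

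### 3.2 Repairing a small set

**Lemma 7.** *Fix $K$ and put $r=8K+4$. For large $q$ and $c\le q^2$ the following holds w.h.p. If $G-R$ has a $K$-scaffold for some set $R$ with $|R|\le q^{-11r}N$, then $G$ has a coloring with an empty whitening core and no frozen vertex in its $2$-cluster.*

*Proof.* We enlarge $R$ in the manner of [Łuc91]. W.h.p. at most $\log N$ vertices lie on cycles of length at most $r$. W.h.p. also, no set of $s\le q^{-10r}N$ vertices spans more than $(1+\frac1{2r})s$ edges. Indeed, the expected number of such sets is at most
$$\sum_{1\le s\le q^{-10r}N}\Big[e\,(ec)^{1+1/(2r)}(s/N)^{1/(2r)}\Big]^s=o(1).$$

Start with a set $U$ of $n_0=\lceil2q^{-11r}N\rceil$ vertices containing $R$ and the short cycles. While some path of length between $2$ and $r$ has its ends in $U$ and its interior outside $U$, add the interior to $U$. After $2n_0$ steps we would have $|U|<2rn_0$ and at least $|U|+n_0$ edges inside $U$. This is impossible, so the process stops earlier.

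Every subgraph of $G[U]$ has average degree below $3$, so $G[U]$ is $3$-colorable. Let $Y$ be the set of neighbours of $U$ outside $U$. Each vertex of $Y$ has exactly one neighbour in $U$. In $G-U$, distinct vertices of $Y$ are at distance more than $8K+2$, and all balls of radius $2K$ are trees.

Take $\sigma_0$ on $G-U$ and apply Lemma 6 to each $y\in Y$ that is not a head. These changes are far apart and do not interact. Afterwards all of $Y$ has color $q$. Color $U$ properly with $1,2,3$, and call the resulting coloring of $G$ $\sigma$.

A vertex of $U$ can move to color $4$ at once. Now let $z\notin U$. At most one $y\in Y$ lies within distance $4K+1$ of $z$ in $G-U$. If there is one, move its neighbour in $U$ to a color in $\{4,5\}\setminus\{\phi(y)\}$, and undo the moves made for $y$. The coloring now agrees with $\sigma_0$ within distance $2K+1$ of $z$ in $G-U$, and Lemma 6 changes the color of $z$. No vertex of $Y$ other than $y$ is touched, so all these steps are moves in $G$.

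Thus no vertex is frozen in the $2$-cluster of $\sigma$. Whitening may begin by deleting the component on which a move acts. Hence a move preserves the core and changes only vertices outside it, and the core of $\sigma$ is empty. ∎

By monotonicity of scaffolds, Theorem 1(a) now follows from the next statement.

**Proposition 8.** *Let $0<\gamma<1/4$ and $c=c_{11/4+\gamma}$. There is $K=K(\gamma)$ such that, for large $q$, w.h.p. $G-R$ has a $K$-scaffold for some set $R$ with $|R|\le e^{-\sqrt q}N$.*

## 4 The second moment for scaffolds

*We prove Proposition 8. We expose a thin part of the graph, choose the dimers in it by a local random rule, and apply a weighted second moment to the rest. Two estimates are deferred to the appendices.*

From now on $L=\log k$, and the mass of a set $X$ is $k|X|/N$. Constants in $O(\cdot)$ may depend on $\gamma$, but not on $k$ or $N$. Put
$$\delta=\gamma/4,\qquad\varepsilon=\tfrac14-\delta,\qquad K=\lceil1/\delta\rceil,\qquad d=k^{1-\delta},\qquad\eta=d/k .$$

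### 4.1 Splitting the graph

We may assume that $N$ is even. Split the vertices into halves $A$ and $B$. Let $G_1$ contain each $A$–$B$ pair independently with probability $2d/N$.

Independently, let $G_0$ consist of $m=\lfloor(c+2-d)N/2\rfloor$ independent ordered pairs. The pair $(x,y)$ has probability $w_{xy}/N^2$, where $w_{xy}=1+\omega$ within a half, $w_{xy}=1-\omega$ across the halves, and $\omega=d/(c+1-d)$. We write $\langle\cdot\rangle$ for the average over one such pair.

If $m$ were replaced by a Poisson variable of mean $(c+1-d)N/2$, each pair of vertices would appear in $G_0\cup G_1$ independently with probability at least $1-e^{-(c+1)/N}\ge c/N$. We may therefore assume that $G\subseteq G_0\cup G_1$ w.h.p.

Let $R_0$ be the set of vertices of degree above $2d$ in $G_1$, and delete the edges of $G_1$ that meet $R_0$. The degrees are asymptotically Poisson. So w.h.p. $|R_0|\le e^{-d/4}N$ and $(d+O(1))N/2$ edges remain. We fix such a graph $G_1$. All estimates below are uniform in this choice.

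### 4.2 A random scaffold on $G_1$

Take the following independent *seeds*.

- Each edge of $G_1$ is marked with probability $\pi=2\varepsilon/(kd)$. A marked edge gets a uniform level in $\{1,\dots,K\}$.
- Each $y\in B$ gets a uniform color $\phi_y\in\{1,\dots,k\}$.
- Each $x\in A$ gets a uniform ordering of the $k$ colors.

An edge $xy$ with $x\in A$ is a dimer if it is marked, no other marked edge meets a neighbour of $x$, and no other neighbour of $x$ has color $\phi_y$. In that case $\phi_x=\phi_y$, and $x$ is the head. Every other $x\in A$ takes the first color in its ordering that does not appear on its neighbours. The dimers are exactly the monochromatic edges of $G_1$. They are disjoint, and no edge of $G_1$ joins two of them.

A vertex is *special* if it meets a marked edge. Its *role* $r_x$ is then (head, $j$) in $A$ and (tail, $j$) in $B$, where $j$ is the lowest level of a marked edge at $x$. Otherwise $r_x=0$. The *label* of $x$ is $\xi_x=(\phi_x,r_x)$, and its *type* consists of its half and its degree in $G_1$.

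Let $\mu$ denote the law of this construction. It has two properties that we use repeatedly.

- **(P1)** The color $\phi_x$ is uniform and independent of $r_x$, by symmetry of the colors. The law of $r_x$ depends only on the type of $x$, and $\mu(r_x\ne0)\le1/k$.
- **(P2)** Each seed influences at most $2d+1$ labels.

A marked edge fails to be a dimer with probability $O(\eta)$. So the expected number of dimers is $(\varepsilon+o_q(1))N/k$, and each of the $2K$ nonzero roles has expected mass $\varepsilon/K+o_q(1)$.

Call $\xi$ *balanced* if, for each type and label, the number of such vertices is within $N^{2/3}$ of its mean. Call it *typical* if moreover the $\mu$-probability of its color part $\phi$ is at most $\mu_*$, where
$$\frac1N\log\mu_*=-L+\frac d2\log\frac k{k-1}-\big((1-\delta)\varepsilon-o_q(1)\big)\frac Lk .\tag{7}$$

For a suitable error term in (7), $\xi$ is typical with $\mu$-probability $1-o(1)$. To see this, let $a_x$ be the number of colors absent from the neighbours of $x\in A$. If $\phi$ has $n_D$ dimers, all of them must be marked, so
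$$\mu(\phi)\le k^{-N/2}(k\pi)^{n_D}\prod_{x\in A}a_x^{-1},\qquad k\pi\le1/d .$$
We have $\mathbb Ea_x=k(1-1/k)^{\deg x}$, $\operatorname{Var}a_x\le2d$ and $a_x\ge k/2$. Hence $\mathbb E\log a_x\ge\log\mathbb Ea_x-O(d/k^2)$. The label counts, $n_D$ and $\sum_x\log a_x$ are sums of bounded local functions of the seeds, so Chebyshev's inequality gives the claim.

### 4.3 The weights and the first moment

As in [AP04], we choose weights that have no linear fluctuations. For nonzero roles $s,s'$, let $F(s,s')=1$ if both are heads, or if one is a head and the other a tail of the same or a lower level. Otherwise let $F(s,s')=0$. Define
$$e_s(x)=\mathbb I(r_x=s)-\frac{\mu(r_x=s)}{\mu(r_x=0)}\,\mathbb I(r_x=0),\qquad\chi_{xy}=-\sum_{s,s'\neq 0}F(s,s')\,e_s(x)e_{s'}(y),$$
$$\psi_{xy}=\frac k{k-1}\,\mathbb I(\phi_x\ne\phi_y)\,(1+\chi_{xy}),\qquad W(\xi)=\prod_{(x,y)\in G_0}\psi_{xy}.$$

If both vertices are special, then $\chi_{xy}=-F(r_x,r_y)$. If exactly one is special, then $\chi_{xy}=O(1/k)$, and if neither is, then $\chi_{xy}=O(1/k^2)$. So $\psi\ge0$, and $W(\xi)>0$ implies that $G_0\cup G_1$ has a $K$-scaffold. From (P1) we get:

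- **(P3)** For fixed types and a fixed label at $y$, the $\mu$-average of $\psi_{xy}$ over the label at $x$ equals $1$.

In particular $\langle\psi\rangle=1+o(1)$ for balanced $\xi$.

Let $P_\xi$ be the law of $G_0$ tilted by $W(\xi)$. Under $P_\xi$ the $m$ pairs are independent, with probabilities proportional to $w_{xy}\psi_{xy}$. By (P1) and balance, the mean of $\log(1+\chi)$ for one pair is, up to $o(1)$,
$$\langle(1+\chi)\log(1+\chi)\rangle\le\langle\chi+\chi^2\rangle=\big(2+1/K+o_q(1)\big)\varepsilon^2/k^2 .$$
By the law of large numbers, $W(\xi)\le W_*$ with $P_\xi$-probability $1-o(1)$, where
$$\frac1N\log W_*=\frac{c-d}2\log\frac k{k-1}+\big((2+1/K)\varepsilon^2+o_q(1)\big)\frac Lk .\tag{8}$$
Consequently the variable
$$Z=\int\mathbb I(\xi\text{ typical})\ \mathbb I\big(W(\xi)\le W_*\big)\,W(\xi)\,d\mu(\xi)$$
satisfies $\mathbb EZ\ge e^{-o(N)}$.

For $c=c_\kappa$ we have $-L+\frac c2\log\frac k{k-1}=\frac{(3-\kappa)L}{2k}+O(1/k)$. Moreover $(1-\delta)\varepsilon-(2+1/K)\varepsilon^2\ge1/8-\delta$. With $\kappa=11/4+\gamma$, equations (7) and (8) give
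$$\frac1N\log(\mu_*W_*)\le-\Big(\frac\gamma4-o_q(1)\Big)\frac Lk .\tag{9}$$
This is the only place where the value $11/4$ is used.

### 4.4 The second moment

For balanced $\xi$, let $V_0$ be the set of special vertices. For $1\le i\le k$, let $V_i$ be the set of non-special vertices of color $i$. The mass of $V_0$ is at most $1/2-\delta$. Each other $V_i$ has mass $\bar a+o(1)\le1$, with a common $\bar a=1-O(1/k)$. The special vertices of any given color have mass $O(1/k)$.

Define $V'_j$ in the same way for a second balanced $\xi'$, and let $z_{ij}$ be the mass of $V_i\cap V'_j$. Call an entry *full* if $z_{ij}>1-2/L$. Full entries have $i,j\ge1$ and lie in distinct rows and columns. Call $\xi'$ *near* $\xi$ if there are at least $0.99k$ full entries, and *far* otherwise. Treating near pairs by a bound on their number follows [COV13].

**Lemma 9.** *Uniformly over balanced $\xi$, the $\mu$-integral of $\mathbb E[W(\xi)W(\xi')]$ over balanced far $\xi'$ is at most $e^{o(N)}$.*

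**Lemma 10.** *For balanced $\xi$, consider the color parts $\phi'$ of the balanced near $\xi'$. Under $P_\xi$, the expected number of these that are proper on $G_0$ is at most $e^{O(N/k)}$.*

The proofs are in Appendices A and B. In $Z$, each near color part carries total weight at most $\mu_*W_*$. So the two lemmas and (9) give
$$\mathbb EZ^2\le e^{o(N)}\big(1+\mu_*W_*e^{O(N/k)}\big)=e^{o(N)}.$$
Therefore $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(N)}$.

We finish by the concentration argument of [Fri90]. Let $X$ be the least number of vertices whose deletion from $G_0\cup G_1$ leaves a graph with a $K$-scaffold, ignoring loops and repeated edges. Changing one of the $m$ pairs changes $X$ by at most $1$. Since $\Pr(X=0)\ge e^{-o(N)}$, the bounded differences inequality gives $X=o(N)$ w.h.p. Deleting $R_0$ as well proves Proposition 8, and with it Theorem 1(a). ∎

## Conclusions and perspectives

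**Key results —** For large $q$, unfrozen $q$-colorings exist in the first eighth of the window where $q$ is the chromatic number, and not in the rest of it, up to $o_q(\log q)$ in the connectivity. They rely on the exchange of colors along an edge, which single vertex moves cannot perform. The last unfrozen clusters contain colorings in which one class has about a quarter of the usual size.

**Some open problems —** Our arguments give no information for small $q$, and they do not determine the term after $\log q$. They also leave open the total rigidity transition of [Zde08]. Finally, the proof of Theorem 1(a) is not constructive and says nothing about finding these colorings efficiently.

## Appendix A: Far pairs

We prove Lemma 9. Fix a balanced $\xi$, and write $\psi'$ for the weights of $\xi'$. Then $\mathbb E[W(\xi)W(\xi')]=\langle\psi\psi'\rangle^m$.

**The energy —** A *cell* $\alpha=(\theta,\lambda,\lambda')$ consists of a type and two labels. Let $\rho_\alpha$ be the mass of vertices of type $\theta$ with label $\lambda$ in $\xi$ and $\lambda'$ in $\xi'$. Let $\bar\rho_\alpha$ be its mean when $\xi'$ has law $\mu$, and put $\Delta=\rho-\bar\rho$. By (P3),
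$$\langle\psi\psi'\rangle=1+o(1)+\frac1{k^2}\sum_{\alpha_1,\alpha_2}\Delta_{\alpha_1}\Delta_{\alpha_2}\,(w\psi\psi')_{\alpha_1\alpha_2}.$$
The sum of $\Delta$ over $\lambda'$ is $0$. Its sum over $\lambda$ is $o(1)$, because $\xi'$ is balanced. We may therefore drop from $\psi$, and from $\psi'$, any term that does not depend on one of its two labels.

Write $\frac{k-1}k\psi=(1+\chi)-\mathbb I(\phi_x=\phi_y)(1+\chi)$. In the first bracket drop the $1$, and replace $e_s(x)$ by $e_s(x)+\mu(r_x=s)/\mu(r_x=0)$. These new functions are nonnegative, vanish at non-special vertices, and have sum over $s$ at most $1+O(1/k)$. The modified $\psi$ is thus bounded in absolute value by
$$(1+O(1/k))\big[\mathbb I(x,y\text{ both special})+\mathbb I(\phi_x=\phi_y)\big].$$

For $0\le i,j\le k$, let $\mathcal B_{ij}$ be the set of cells in which $\lambda$ has color $i$ and $\lambda'$ has color $j$. Here "has color $0$" means "is special", so each cell lies in at most four of these sets. Put $D_{ij}=\sum_{\alpha\in\mathcal B_{ij}}|\Delta_\alpha|$. Since $m/(Nk)=L+O(\eta)$ and $\omega L=O(\eta)$,
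$$m\log\langle\psi\psi'\rangle\le o(N)+\frac Nk\,\beta\sum_{i,j}D_{ij}^2,\qquad\beta=L+O(\eta).\tag{10}$$
Balance also gives
$$D_{ij}\le\sum_{\alpha\in\mathcal B_{ij}}(\rho_\alpha+\bar\rho_\alpha)\le z_{ij}+O(1/k).\tag{11}$$

There are polynomially many tables $\rho$. Fix a balanced far one, and write its $\mu$-probability as $e^{-IN/k}$. By (10) it is enough to prove
$$I\ge\beta\sum_{i,j}D_{ij}^2 .\tag{12}$$

**The entropy —** Let $\nu$ be the law of the seeds conditioned on this table, so that $IN/k=\mathrm{KL}(\nu\|\mu)$. Put $h(a,b)=a\log(a/b)-a+b$. This function is nonnegative, homogeneous and subadditive, and $h(a,b)\ge(a-b)^2/(2(a+b))$.

We use Shearer's inequality for relative entropy, as in [GLSS15]. If $\mu$ is a product measure and each coordinate lies in at most $n$ of the sets $S_x$, then
$$\sum_x\mathrm{KL}(\nu_{S_x}\|\mu_{S_x})\le n\,\mathrm{KL}(\nu\|\mu).$$
It follows from the chain rule and convexity. With (P2), data processing and subadditivity, it yields
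$$\sum_\alpha h(\rho_\alpha,\bar\rho_\alpha)\le(2d+1)I .\tag{13}$$

For a second bound, reveal the marks, then the colors in $B$ one by one, then the colors in $A$ one by one. Let $\tilde z_{i0}=O(1/k)$ be the $\mu$-mean of $z_{i0}$. For $j\ge1$ put
$$\tilde z_{ij}=\frac kN\sum_{x\in V_i}\mathbb E_\nu\big[\mathbb I(r'_x=0)\,\mu(\phi'_x=j\mid\text{past})\big].$$
Each mark influences two roles. The chain rule, Shearer's inequality for the marks, and subadditivity give
$$I\ge\frac12\sum_{i\ge0}h(z_{i0},\tilde z_{i0})+\sum_{i\ge0,\ j\ge1}h(z_{ij},\tilde z_{ij}).\tag{14}$$

Under $\mu$, given the past, a non-special vertex chooses uniformly among at least $k-2d$ colors. In a balanced $\xi'$, any one color is unavailable to at most $O(\eta)N$ vertices. Hence, for $j\ge1$,
$$\tilde z_{ij}\le\frac{1+O(\eta)}k,\qquad\sum_{j\ge1}\tilde z_{ij}=\sum_{j\ge1}z_{ij},\qquad\sum_{i\ge1}\tilde z_{ij}\ge1-O(\eta).\tag{15}$$

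**Small entries —** Suppose that $z_{ij}\le L^3/k$. By Cauchy–Schwarz and (11),
$$D_{ij}^2\le O(L^3/k)\sum_{\alpha\in\mathcal B_{ij}}h(\rho_\alpha,\bar\rho_\alpha).$$
By (13), all such entries contribute at most $O(\eta L^4)I\le I/L^2$ to the right side of (12).

**Large entries —** For the other entries, $D_{ij}\le(1+O(L^{-3}))z_{ij}$. It remains to show that the right side of (14) is at least $\beta'\sum_{\rm large}z_{ij}^2$, for a certain $\beta'=L+O(1/L)$.

We use $h(z,\tilde z)\ge z\log(z/(e\tilde z))$. For a constant $C$, the function $z^{-1}\log(kz/C)$ decreases on $z\ge L^3/k$. This gives three estimates for a large entry $z=z_{ij}$.

- If $i=0$ or $j=0$, then $z\le1/2-\delta$, and $\frac12h\ge\frac{L-O(1)}{1-2\delta}\,z^2\ge\beta'z^2$.
- If $i,j\ge1$ and the entry is not full, then $h\ge\frac{L-1-o_q(1)}{1-2/L}\,z^2\ge\beta'z^2$.
- If the entry is full, then $h\ge\beta'z^2-1-o_q(1)$.

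Let $s<0.99k$ be the number of full entries. We must recover a deficit of $(1+o_q(1))s$. Let $\mathcal R$ be the set of non-full entries with $i,j\ge1$ that share a row or a column with a full entry. For these we use the following joint estimate in place of the second item.

Each entry of $\mathcal R$ is at most $2/L$, and their sum is at most $4s/L$. So $\beta'\sum_{\mathcal R}z_{ij}^2=O(s/L)$. On the other hand, (15) gives
$$\sum_{\mathcal R}\tilde z_{ij}\ge s\big(2-s/k-o_q(1)\big)\ge(1.01-o_q(1))\,s .$$
By subadditivity,
$$\sum_{\mathcal R}h(z_{ij},\tilde z_{ij})\ge h\Big(\sum_{\mathcal R}z_{ij},\sum_{\mathcal R}\tilde z_{ij}\Big)\ge(1.01-o_q(1))\,s .$$
This covers both the deficit and the $O(s/L)$ term, and proves (12). ∎

## Appendix B: Near pairs

We prove Lemma 10. For $i,j\ge1$, let $p_{ij}$ be the fraction of $V_i$ to which $\phi'$ gives color $j$, and let $p_i$ be the $i$-th row. Put $b_j=\bar a\sum_ip_{ij}$. Balance gives $b_j\le1+o(1)$. Nearness gives at least $0.99k$ entries $p_{ij}>1-2/L$ in distinct rows and columns. We call these rows and columns *matched*.

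Let $n(\phi')$ count the ordered pairs $(x,y)$, not both in $V_0$, with $\phi'_x=\phi'_y$ and $\phi_x\ne\phi_y$. Each of them has $w_{xy}\psi_{xy}\ge1-O(\omega)$. Hence
$$P_\xi(\phi'\text{ is proper on }G_0)\le\exp\Big(-\beta\,\frac kN\,n(\phi')\Big),\qquad\beta=L-O(\eta).$$
There are polynomially many matrices $p$, so we fix one.

**Special vertices —** Fix $\phi'$ outside $V_0$. Giving color $j$ to a vertex $x\in V_0$ with $\phi_x=i$ contributes the factor $\exp(-2\beta(b_j-\bar ap_{ij})+o(1))$. The numbers $1-b_j+\bar ap_{ij}$ are at least $-o(1)$, and their sum over $j$ is at most $3/2$. So at most three of them exceed $1/2$, and every other color gives a factor $O(1/k)$. The sum over $j$ is $O(1)$, and all of $V_0$ contributes $e^{O(N/k)}$.

**The other vertices —** Since $\sum_j(\sum_ip_{ij})^2\ge k$, the pairs outside $V_0$ contribute at least $(\bar aN/k)^2\sum_i(1-\|p_i\|_2^2)-o(N^2)$ to $n(\phi')$. The number of choices of $\phi'$ outside $V_0$ is at most $\exp\big(\frac{\bar aN}k\sum_iS(p_i)+o(N)\big)$, where $S$ is the Shannon entropy. It therefore suffices to prove
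$$\sum_ig(p_i)\le O(1),\qquad g(p_i)=S(p_i)-\beta\bar a\,(1-\|p_i\|_2^2).$$
Note that $\beta\bar a=L-o_q(1)$. Let $1-u_i$ be the largest entry of $p_i$.

Suppose that $u_i\le1/3$. Then $S(p_i)\le u_i\log(ek/u_i)$ and $1-\|p_i\|_2^2\ge2u_i(1-u_i)$. Therefore
$$g(p_i)+5u_i\le u_i\Big[\log\frac1{ku_i}+2Lu_i+7\Big]\le\frac{e^8}k .\tag{16}$$
For $u_i\le1/L$ the last step follows by maximizing $u\log(e^9/(ku))$. For $1/L\le u_i\le1/3$ the bracket is negative.

Suppose that $u_i>1/3$, and let $t_i$ be the total weight of $p_i$ on matched columns. There are at most $k/100$ unmatched columns. Separating first the largest entry, and then the matched columns from the unmatched ones, gives
$$S(p_i)\le2\log2+u_i(L-\log100)+t_i\log100 .$$
Also $1-\|p_i\|_2^2\ge u_i$, and $\frac13\log100>2\log2$. Hence $g(p_i)\le5t_i$.

If column $j$ is matched to row $i$, the other entries of this column sum to at most $u_i+O(1/k)$, because $b_j\le1+o(1)$. Thus
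$$\sum_{i:\,u_i>1/3}t_i\le\sum_{i\text{ matched}}u_i+O(1).$$
Adding (16) over the rows with $u_i\le1/3$, which include the matched rows, gives $\sum_ig(p_i)\le O(1)$. ∎
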